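\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\pn{p_{\mathrm{n}}}
\def\pd{p_{\mathrm{d}}}
\def\mn{m_{\mathrm{n}}}
\def\md{m_{\mathrm{d}}}
\def\fn{f_{\mathrm{n}}}
\def\fd{f_{\mathrm{d}}}
\def\En{\mathrm{E}_{\mathrm{n}}}
\def\Ed{\mathrm{E}_{\mathrm{d}}}
\def\hEn{\widehat{\mathrm{E}}_{\mathrm{n}}}
\def\hEd{\widehat{\mathrm{E}}_{\mathrm{d}}}
\def\Vn{\mathrm{V}_{\mathrm{n}}}
\def\Vd{\mathrm{V}_{\mathrm{d}}}
\def\cL{\mathcal{L}}
\def\hth{\widehat{\theta}}
\def\hD{\widehat{D}_f}
\def\eopt{\eta_{\mathrm{opt}}}
\def\cd{\stackrel{d}{\longrightarrow}}

\title{Optimal $f$-divergence estimation under density-ratio models:\\
a proof by the two-square identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

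\begin{document}
\maketitle

\begin{abstract}
An $f$-divergence can be estimated from two samples by fitting a parametric model to the
density ratio. Kanamori, Suzuki and Sugiyama proved that such an estimator has minimum
asymptotic variance if a certain function lies in the span of the scores of the model.
We give a short proof. By the two-square identity, the asymptotic variance is a constant
plus the squared distance from that function to the span. No covariance between estimators
has to be computed. The same formula shows that the condition is necessary, and gives the
exact loss when it fails.
\end{abstract}

\section{Introduction}
This paper is concerned with the estimation of the $f$-divergence \cite{AS,Cs}
\[
 D_f=\int \pd(x)f(r(x))\,dx,\qquad r(x)=\frac{\pn(x)}{\pd(x)},
\]
from samples of two probability densities $\pn$ and $\pd$. The ratio $r$ follows a
parametric model, and the densities are otherwise unknown.

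Qin \cite{Qin} has studied moment matching estimators of the ratio and identified the best
one. Keziou \cite{Kez} has estimated divergences through the convex conjugate of $f$.
Kanamori, Suzuki and Sugiyama \cite{KSS} have considered the class of estimators obtained
by combining any moment matching estimator with any decomposition
$f(r)=\fd(r)+r\fn(r)$. Their main result \cite[Theorem~1]{KSS} is a sufficient condition
for minimum asymptotic variance in this class.

Related efficiency questions have been treated by Breslow et al.~\cite{BRW} for logistic
regression under case-control sampling, by Yuan et al.~\cite{YLW} for empirical likelihood
with additional estimating equations, and by Zhang and Chen \cite{ZC} for very unequal
sample sizes. We know of no proof of the theorem of \cite{KSS} other than the original
one. All our references to that paper are to its arXiv version.

The original proof compares the candidate $\bar D_f$ with a competitor $\hD$. Each is
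expanded into a sampling term and a term caused by estimating the ratio. The covariances
among these terms are collected into a formula for
$\mathrm{Cov}[\hD-\bar D_f,\bar D_f]$, which is then shown to vanish. The work lies in
this formula, equation (10) of \cite{KSS}, whose calculation is omitted there.

Our proof needs neither the formula nor the second estimator. It writes a single estimator
as the mean of a function $u$ over one sample plus the mean of a function $v$ over the
other, and applies the classical two-square identity in the form
\begin{align}
 u^2+\frac{r}{\rho}\,v^2=\frac{(u+rv)^2+\rho r\,(u-v/\rho)^2}{1+\rho r},
 \label{eq:squares}
\end{align}
where $\rho$ is the ratio of the sample sizes. (Expand the numerator; the cross terms
cancel.) The left side gives the second moments in the variance. On the right, $u+rv$ is
$f(r)$ for every estimator, and $u-v/\rho$ is exactly the function in the condition of
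\cite{KSS}. Pythagoras' theorem finishes the proof.

The other ingredients are known. Relation \eqref{eq:orth} below is the one-estimator form
of the orthogonality used in \cite{KSS}. Subtracting a multiple of an estimating function
to remove the effect of a nuisance parameter goes back to Neyman \cite{Ney}; see also
Randles \cite{Ran}. The final projection is the Gauss--Markov argument, familiar in
semiparametric theory \cite[Chapter~25]{vdV}. No result of these works is assumed.

Sections~\ref{sec:ratio} and~\ref{sec:div} define the estimators and derive their
asymptotic variance. Section~\ref{sec:opt} proves the main theorem. As a supplement,
Section~\ref{sec:test} and the Appendix give a short derivation of the null distribution
of the associated homogeneity test. Section~\ref{sec:concl} concludes.

\section{Estimation of the ratio}
\label{sec:ratio}
We observe two independent i.i.d.\ samples, of size $\mn$ from $\pn$ and of size $\md$
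from $\pd$. Put $m=\mn\md/(\mn+\md)$, and let $m\to\infty$ with
$\mn/\md\to\rho\in(0,\infty)$. We write $\En$, $\Vn$ and $\hEn$ for the expectation,
variance and sample mean belonging to $\pn$, and likewise for $\pd$.

The model $r(x;\theta)>0$, $\theta\in\Theta\subset\mathbb{R}^d$, equals $\pn/\pd$ at an
interior point $\theta^*$. Functions inside expectations and variances are evaluated at
$\theta^*$, so that $\Ed[rg]=\En[g]$. Let $\nabla$ be the gradient in $\theta$, let
$s=\nabla\log r$, and let $\cL$ be the linear span of the components of
$s(\,\cdot\,;\theta^*)$.

An estimator is specified by a function $\eta(x;\theta)\in\mathbb{R}^d$ and a
decomposition $f(r)=\fd(r)+r\fn(r)$. The first of these determines the moment matching
estimator $\hth$, a root of
\[
 Q_\eta(\theta)=\hEd[r(x;\theta)\eta(x;\theta)]-\hEn[\eta(x;\theta)].
\]
The expansions in \cite{KSS} presuppose the usual regularity conditions. We spell them
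out, and impose them on every estimator considered.

\begin{assumption}
\label{as:reg}
\begin{description}
\item[{\rm (a)}] The functions $r,\eta$ are $C^1$ in $\theta$, and $\fd,\fn$ are $C^1$.
 The functions $r\eta,\fd(r)$ under $\pd$, and $\eta,\fn(r)$ under $\pn$, are square
 integrable at $\theta^*$, and their $\theta$-derivatives have an integrable bound near
 $\theta^*$.
\item[{\rm (b)}] The estimator $\hth$ is consistent, $Q_\eta(\hth)=0$ with probability
 tending to one, and $U_\eta=\En[\eta s^T]$ is invertible.
\end{description}
\end{assumption}

We work on the event $Q_\eta(\hth)=0$. Let
$A(\theta)=\hEd[g(x;\theta)]+\hEn[h(x;\theta)]$, where $g$ and $h$ have continuous
gradients with integrable bounds as in (a). The mean value theorem and the law of large
numbers give
\begin{align}
 A(\hth)=A(\theta^*)+\big(\Ed[\nabla g]+\En[\nabla h]+o_p(1)\big)^T(\hth-\theta^*),
 \label{eq:taylor}
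\end{align}
because, by dominated convergence, the expected oscillation of each gradient on a ball
about $\theta^*$ tends to zero with the radius.

Apply this to the components of $Q_\eta$. The terms containing derivatives of $\eta$
cancel in expectation, which leaves the matrix $U_\eta$. Since $Q_\eta(\theta^*)$ has mean
zero and variance $O(1/m)$,
\begin{align}
 \hth-\theta^*=-\big(U_\eta+o_p(1)\big)^{-1}Q_\eta(\theta^*)=O_p(m^{-1/2}).
 \label{eq:rate}
\end{align}
The main theorem uses only this rate.

\section{Estimation of the divergence}
\label{sec:div}
The estimator of $D_f$ is
\[
 \hD=\hEd[\fd(r(x;\hth))]+\hEn[\fn(r(x;\hth))].
\]
As in \cite{KSS}, let $c=\En[\{f'(r)-\fn(r)\}s]$. This expectation exists, as it equals
$\Ed[\nabla\fd(r)+r\nabla\fn(r)]$. Keeping $c$ and $U_\eta$ fixed, define two functions of
$(x,\theta)$ by
\[
 v=\fn(r)+c^TU_\eta^{-1}\eta,\qquad u=f(r)-rv.
\]
Then $\En[\{f'(r)-v\}s^T]=c^T-c^TU_\eta^{-1}U_\eta=0$, that is,
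\begin{align}
 \En[\{f'(r)-v\}\,\ell\,]=0\qquad\text{for all }\ell\in\cL.
 \label{eq:orth}
\end{align}

Consider
\[
 T(\theta)=\hEd[u]+\hEn[v]=\hEd[\fd(r)]+\hEn[\fn(r)]-c^TU_\eta^{-1}Q_\eta(\theta).
\]
It satisfies $T(\hth)=\hD$. Since $\nabla u+r\nabla v=r\{f'(r)-v\}s$, its expected
gradient at $\theta^*$ vanishes by \eqref{eq:orth}. Hence \eqref{eq:taylor} and
\eqref{eq:rate} give $\hD=T(\theta^*)+o_p(m^{-1/2})$. Now $T(\theta^*)$ is a sum of two
independent sample means and has expectation $D_f$. By the central limit theorem,
\begin{align}
 \sqrt{\md}\,(\hD-D_f)\cd N(0,\sigma^2),\qquad \sigma^2=\Vd[u]+\rho^{-1}\Vn[v].
 \label{eq:var}
\end{align}
Scaling by $\sqrt m$, as in \cite{KSS}, multiplies every asymptotic variance by the same
factor $\rho/(1+\rho)$.

\section{Optimal estimators of the divergence}
\label{sec:opt}
The condition of \cite{KSS} concerns the following function, evaluated at $\theta^*$:
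\[
 w=f(r)-(r+\rho^{-1})\big(\fn(r)+c^TU_\eta^{-1}\eta\big)=u-v/\rho .
\]
We identify functions that agree $\pd$-almost everywhere, and put
\[
 \langle g,h\rangle=\En\Big[\frac{gh}{r+\rho^{-1}}\Big],\qquad \|g\|^2=\langle g,g\rangle.
\]

\begin{theorem}
\label{th:main}
Suppose that $1\in\cL$. There is a constant $\sigma_0^2$, depending neither on $\eta$ nor
on the decomposition of $f$, such that every estimator satisfying
Assumption~\ref{as:reg} has asymptotic variance
\begin{align}
 \sigma^2=\sigma_0^2+\min_{\ell\in\cL}\|w-\ell\|^2 .
 \label{eq:main}
\end{align}
In particular, an estimator with $w\in\cL$ has minimum asymptotic variance.
\end{theorem}

\begin{proof}
Call a quantity \emph{fixed} if it is the same for all the estimators. Integrating
\eqref{eq:squares} against $\pd$ shows that $\|w\|<\infty$, and turns \eqref{eq:var} into
\[
 \sigma^2=\Ed\Big[\frac{f(r)^2}{1+\rho r}\Big]-(\Ed[u])^2-\rho^{-1}(\En[v])^2+\|w\|^2 .
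\]
By \eqref{eq:orth} with $\ell=1$, the mean $\En[v]=\En[f'(r)]$ is fixed, and hence so is
$\Ed[u]=D_f-\En[v]$. Thus $\sigma^2-\|w\|^2$ is fixed.

Only the $\ell\in\cL$ of finite norm matter in \eqref{eq:main}, and they form a
finite-dimensional subspace. For each of them, \eqref{eq:orth} shows that
\[
 \langle w,\ell\rangle
 =\En\Big[\Big\{\frac{f(r)}{r+\rho^{-1}}-v\Big\}\ell\Big]
 =\En\Big[\Big\{\frac{f(r)}{r+\rho^{-1}}-f'(r)\Big\}\ell\Big]
\]
is fixed. So the orthogonal projection $w_0$ of $w$ on this subspace is fixed, and
$\|w\|^2=\|w_0\|^2+\|w-w_0\|^2$ gives \eqref{eq:main}.
\end{proof}

Theorem~1 of \cite{KSS} assumes that $1\in\cL$ and $w\in\cL$ at every parameter value, and
concludes that the estimator has uniformly minimum asymptotic variance. This is the last
sentence of Theorem~\ref{th:main}, applied to each pair $(\pn,\pd)$ in the model. The
further hypotheses made there, that the model contains the constant ratio and that
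$f(1)=f'(1)=0$, are not needed.

\begin{remark}
The logistic view of the model \cite{Qin,BRW} explains why \eqref{eq:squares} appears. In
the pooled sample, a point $x$ comes from $\pd$ or from $\pn$ with odds $1:\rho r(x)$, and
accordingly contributes $u(x)$ or $v(x)/\rho$ to $\md T$. After division by $1+\rho r$,
the identity splits the second moment of this two-valued contribution into its squared mean
and its variance. The mean is prescribed by $f$, and $w$ is the gap between the two values.
\end{remark}

We next recover the explicit optimal estimator of \cite{KSS}, which uses Qin's estimating
function:
\begin{align}
 \eta=\eopt=\frac{s}{1+\rho r},\qquad
 \fd(r)=\frac{f(r)}{1+\rho r},\qquad \fn(r)=\frac{\rho f(r)}{1+\rho r}.
 \label{eq:opt}
\end{align}
The ``if'' parts of (i) and (ii) below correspond to Corollaries 2 and 3 of \cite{KSS}.

\begin{corollary}
\label{cor}
Under the hypotheses of Theorem~\ref{th:main}, the following hold.
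\begin{description}
\item[{\rm (i)}] If $\eta=\eopt$, then $\sigma^2=\sigma_0^2$ if and only if
 $f(r)-(r+\rho^{-1})\fn(r)\in\cL$.
\item[{\rm (ii)}] If $f'(r)-\fn(r)=b^T\eta$ at $\theta^*$ for some $b\in\mathbb{R}^d$,
 then $\sigma^2=\sigma_0^2$ if and only if $f(r)-(r+\rho^{-1})f'(r)\in\cL$.
\item[{\rm (iii)}] If the estimator \eqref{eq:opt} satisfies Assumption~\ref{as:reg}, then
 it is optimal, and any other estimator is optimal if and only if $w\in\cL$.
\end{description}
\end{corollary}

\begin{proof}
In (i), the stated function differs from $w$ by an element of $\cL$, because
$(r+\rho^{-1})\eopt=s/\rho$. In (ii), we have $c^T=b^TU_\eta$, so $v=f'(r)$ and the stated
function is $w$. For \eqref{eq:opt} the function in (i) is zero. Thus $\sigma_0^2$ is
attained, and \eqref{eq:main} gives (iii).
\end{proof}

\begin{example}[conjugate decomposition of the KL-divergence]
Let $r=\exp(\theta_1+\theta_2x)$, let $\pd$ be a normal density, and let
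$f(r)=r-1-\log r$. The conjugate decomposition has $\fn=f'$, so that
$w=-\log r-\rho^{-1}+(\rho r)^{-1}$ for any $\eta$. Since $\cL$ consists of the affine
functions of $x$,
\[
 \sigma^2-\sigma_0^2=\rho^{-2}\min_{\ell\in\cL}\|r^{-1}-\ell\|^2 .
\]
This loss is positive whenever $\pn\neq\pd$.
\end{example}

\begin{remark}
In practice one puts $\mn/\md$ in place of its limit $\rho$ in formulas such as
\eqref{eq:opt}. This does not affect \eqref{eq:var}, provided that the continuity and the
bounds in Assumption~\ref{as:reg} hold jointly in $(\theta,\rho)$, with square-integrable
bounds on the functions themselves at $\theta^*$. Indeed, \eqref{eq:taylor} still holds.
Moreover, $Q_\eta(\theta^*)$ and $T(\theta^*)-D_f$ have mean zero whichever value is used,
so the substitution changes them by centered terms of variance $o(1/m)$.
\end{remark}

\section{Homogeneity test based on the optimal estimator}
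\label{sec:test}
The estimator \eqref{eq:opt} is used in \cite{KSS} to test the hypothesis $\pn=\pd$. The
critical value comes from the following result, in which we again make the smoothness
conditions explicit.

\begin{theorem}[{\cite[Theorem 4]{KSS}}]
\label{th:null}
Let $r(x;\theta^*)=1$, $1\in\cL$ and $f(1)=f'(1)=0<f''(1)$. Let $\hD$ be given by
\eqref{eq:opt} and satisfy Assumption~\ref{as:reg}. Suppose also that $f$ is $C^2$, that
$r$ is $C^2$ in $\theta$, and that the $\theta$-Hessians of $\fd(r)$ and $\fn(r)$ have an
integrable bound near $\theta^*$. Then
\[
 \frac{2m}{f''(1)}\hD\cd\chi^2_{d-1}.
\]
\end{theorem}

The proof is in the Appendix. It uses the same Taylor expansion as \cite{KSS}, but a
choice of coordinates replaces the matrix square roots and projections used there. We do
not revisit the results of \cite{KSS} on local power.

\section{Conclusion}
\label{sec:concl}
The optimality theorem of Kanamori, Suzuki and Sugiyama follows from a pointwise identity
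between squares and one application of Pythagoras' theorem. The argument also gives their
condition a quantitative meaning: the squared distance from $w$ to $\cL$ is the excess
asymptotic variance of the estimator.

\appendix
\section*{Appendix}
\subsection*{Proof of Theorem~\ref{th:null}}
\begin{proof}
Since $U_\eta=\Ed[ss^T]/(1+\rho)$ is invertible, the components of $s$ form a basis of
$\cL\subset L^2(\pd)$. An invertible linear change of $\theta$ multiplies $s$ and $\eopt$
by an invertible matrix of our choice, and leaves $\hD$ unchanged. We may therefore assume
that the basis is orthonormal and that $s_1=1$. Then $U_\eta=I/(1+\rho)$, and
\eqref{eq:rate} and the central limit theorem give
\[
 \sqrt m\,(\hth-\theta^*)
 =\sqrt m\,\big(\hEn[s(x;\theta^*)]-\hEd[s(x;\theta^*)]\big)+o_p(1)
 \cd(0,Z_2,\dots,Z_d)^T,
\]
where the $Z_k$ are independent standard normal variables.

The functions $\fd,\fn$ and their first derivatives vanish at $1$, and
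$\fd''(1)+\fn''(1)=f''(1)$. Hence $\hEd[\fd(r)]+\hEn[\fn(r)]$ and its gradient vanish at
$\theta^*$, and its expected Hessian there is $f''(1)\Ed[ss^T]=f''(1)I$. A second-order
expansion, justified as for \eqref{eq:taylor}, yields
\[
 \frac{2m}{f''(1)}\hD=m\,|\hth-\theta^*|^2+o_p(1)\cd Z_2^2+\dots+Z_d^2 .\qedhere
\]
\end{proof}

\end{document}
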